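# Learning curves for deep Bayesian ReLU networks of finite width: A sharp threshold for learning random polynomial features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide deep neural networks (DNNs) are often described by a Gaussian process (GP), which in high dimension learns only low-degree polynomials. For a family of hierarchical targets, we find where this description ends and what replaces it. We study the posterior of a fully connected ReLU network of any fixed depth and of width $W$, with standard Gaussian priors and a fixed positive temperature. Inputs are uniform on the sphere in dimension $d$, and the target is a function of finitely many random spherical harmonics of degree $j$. We take $N=d^{\gamma+o(1)}$ samples, with $\gamma>2j$ not an integer and $N=O(\sqrt{d^jW})$. We prove that the posterior mean approaches, in $L^1$, the solution of an explicit convex problem. This gives the exact learning curve for the squared error with an arbitrarily large cutoff. With two or more hidden layers, the curve leaves the GP plateau at an explicit multiple of $\sqrt{d^jW}$, which is much smaller than $W$. For $j\ge2$, a network with one hidden layer stays on the plateau throughout this range.

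## I. Introduction

The success of DNNs is commonly attributed to their ability to build nonlinear features of the input and compose them. Accurate learning curves, however, are mostly available at infinite width, where the network is a GP and builds no features.

Cohen, Malka and Ringel [1] obtained such curves on the hypersphere. They argued that the low-degree part of the kernel learns polynomials, while the high-degree part acts as observation noise. In their picture depth only changes the coefficients of the kernel. They proposed extending this renormalization argument to finite width, where a deep network might do something that a shallow one cannot.

Here we carry out such an extension, with proofs, for targets $\psi(p(x))$ built from random harmonics $p$ of degree $j$. In the range $d^{2j}\ll N\lesssim\sqrt{d^jW}$, made precise in Eq. (5), we find three things.

1. The network is asymptotically equivalent to the renormalized GP together with a few neurons that act on $p$ and pay an $\ell^1$ penalty. The architecture enters through two explicit numbers.
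2. The GP prediction is asymptotically exact up to a sharp threshold of order $\sqrt{d^jW}$. Beyond it a deep network does strictly better. In particular, $N\ll W$ does not ensure GP behavior.
3. For $j\ge2$, this transition occurs if and only if there are at least two hidden layers.

All layers have the same width and are sampled jointly. No form is assumed for the posterior.

Section II reviews earlier work and Section III fixes the setting. Section IV states the theorem and explains its mechanism. Section V derives the threshold, the role of depth and a closed-form curve. Section VI discusses limitations. The appendices contain the proof.

## II. Prior works

At a fixed dataset size, the prior and posterior of a wide DNN converge to those of a GP [2,3]. Finite-width corrections were computed perturbatively in [4]. For kernel regression with polynomially many samples, the polynomial plateaus and the effective noise are established in [5,6].

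Beyond the GP limit, deep linear networks have been solved [7]. Nonlinear networks with $N$ proportional to $W$ have been treated through a kernel-renormalization ansatz [8], and shaped networks through perturbation theory [9]. Large deviations of deep networks on a fixed dataset are studied in [10].

The idea that a few neurons leave a Gaussian bulk appears in the statistical-mechanics calculations of [11,12]. The closest work is that of Rubin, Davidovich and Ringel [13]. They estimate sample complexities using heuristic rules, among them that specialized neurons create a spike in the kernel and that lazy layers transmit it. Our lower bound on the partition function uses this picture. Our upper bound shows, with the exact constant, that no other configuration of the deep network does better.

Hierarchical polynomial targets are known to be learnable by three-layer networks with tailored architectures and layerwise training, using fewer samples than here [14]. Those results bound the error of particular algorithms. We determine the error of the standard posterior.

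The penalty that emerges is the variation norm of [15]. Our proof also adapts the layerwise Wasserstein coupling of [16], the lower-tail method of [17], and the asymptotic independence phenomenon of [18].

## III. Theoretical background

### A. The network and its posterior

Let $\mu$ be the uniform probability measure on $S^{d-1}$ and let $\phi(z)=\max(z,0)$. The network has $L$ hidden layers:

$$h_i^1(x)=\sigma_w\,w_i^1\cdot x+\sigma_b\beta_i^1,\qquad h_i^{l+1}=\frac{\sigma_w}{\sqrt W}\sum_{i'=1}^W w^{l+1}_{ii'}\phi(h^l_{i'})+\sigma_b\beta_i^{l+1},\qquad f=h_1^{L+1}.$$

Under the prior, all weights $w$ and biases $\beta$ are independent standard Gaussians. We draw $x_1,\dots,x_N$ independently from $\mu$ and set $y_n=g(x_n)$. The posterior has partition function

$$\mathcal Z=\mathbb E_{\rm prior}\exp\Big(-\frac1{2\sigma^2}\sum_{n\le N}(f(x_n)-y_n)^2\Big).\tag{1}$$

It is the equilibrium law of Langevin training with weight decay [1,4]. We write $g^*$ for the posterior mean of $f$.

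### B. The GP kernels

At infinite width, $h^{l+1}_i$ has covariance $K_l(x\cdot x')$ [19], where

$$K_0(\tau)=\sigma_b^2+\sigma_w^2\tau,\qquad K_l(\tau)=\sigma_b^2+\sigma_w^2K_{l-1}(1)\,\Phi\Big(\frac{K_{l-1}(\tau)}{K_{l-1}(1)}\Big),$$

$$\Phi(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{2\pi}.$$

Write $K_l(\tau)=\sum_ab^{(l)}_a\tau^a$ and $\dot K_l(\tau)=\sigma_w^2\Phi'(K_{l-1}(\tau)/K_{l-1}(1))$. The Taylor coefficients of $\Phi$ are nonnegative, and those of even order are positive. Hence, when $\sigma_b>0$, every $b_a^{(l)}$ with $l\ge1$ is positive.

### C. Targets and learning curves

Let $\mathcal H_a$ be the space of spherical harmonics of degree $a$. It has dimension $D_a\sim d^a/a!$ and an orthonormal basis $Y_{a,i}$. Put $D=D_j$. Let $p=(p_1,\dots,p_m)$ consist of independent copies of $D^{-1/2}\sum_i\zeta_iY_{j,i}$, with standard Gaussian coefficients $\zeta_i$. The target is

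$$g(x)=\psi(p(x)).\tag{2}$$

Here $\|\psi\|_2^2=\mathbb E\psi(Z)^2<\infty$, where $Z\sim\mathcal N(0,I_m)$. The network is not given $p$.

The dataset-averaged expected error with cutoff $T$ is

$$\mathrm{DAEE}_T=\mathbb E_{p,x_1,\dots,x_N}\int\min\{(g-g^*)^2,T\}\,d\mu .$$

With $k$ the largest degree that the GP can learn, the architecture will enter through two numbers:

$$\sigma_*^2=\sigma^2+\sum_{a>k}b_a^{(L)},\tag{3}$$

$$\Gamma=\max_{1\le l\le L}\Gamma_l,\qquad \Gamma_l=\sigma_w^2\,b_j^{(l-1)}\prod_{i=l+1}^L\dot K_i(0).\tag{4}$$

The first is the renormalized noise of [1]. The second measures how cheaply a neuron can read a feature of degree $j$ and pass it to the output.

## IV. The learning curve at finite width

Fix $L,j,m\ge1$, the function $\psi$, and $\sigma,\sigma_w,\sigma_b>0$. Let $d\to\infty$ with

$$\frac{\log N}{\log d}\to\gamma\in(2j,\infty)\setminus\mathbb Z,\qquad \frac N{\sqrt{DW}}\to\alpha\in[0,\infty).\tag{5}$$

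Put $k=\lfloor\gamma\rfloor$, $\nu=\lfloor k/j\rfloor\ge2$, and

$$\lambda=\frac{\sigma_*^2}{\alpha\sqrt\Gamma}\in(0,\infty],\qquad \|r\|_*=\sup_{|u|=1,\ b\in\mathbb R}\big|\mathbb E\,r(Z)\phi(u\cdot Z+b)\big|.$$

Let $\mathcal C_\lambda$ be the set of square-integrable $r$ that are orthogonal to all polynomials of degree at most $\nu$ and satisfy $\|r\|_*\le\lambda$. This set is closed and convex. Let $r_\lambda$ be its nearest point to $\psi$, and put $\mathcal E=\mathbb E[r_\lambda\psi-r_\lambda^2/2]$.

**Theorem.** *Under (5), in probability over the dataset and $p$,*

$$\int\big|g^*(x)-(\psi-r_\lambda)(p(x))\big|\,d\mu(x)\to0,\qquad -\frac{\log\mathcal Z}N\to\frac12\log\frac{\sigma_*^2}{\sigma^2}+\frac{\mathcal E}{\sigma_*^2}.$$

*Consequently*

$$\lim_{T\to\infty}\lim_{d\to\infty}\mathrm{DAEE}_T=\|r_\lambda\|_2^2 .\tag{6}$$

The mechanism is visible in the dual form of the problem:

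$$\mathcal E=\inf\Big\{\frac12\Big\|\psi-Q-\sum_ic_i\,\phi(u_i\cdot z+b_i)\Big\|_2^2+\lambda\sum_i|c_i|\Big\}.\tag{7}$$

The infimum is over finite sums with $|u_i|=1$ and polynomials $Q$ of degree at most $\nu$. The sum is empty if $\lambda=\infty$. Equation (7) follows from Fenchel duality, since the quadratic term is continuous and the conjugate of the penalty is the indicator of $\mathcal C_\lambda$.

The GP supplies $Q(p)$ at negligible cost. To produce $c\,\phi(u\cdot p+b)$, one neuron in layer $l$ shifts its preactivation by $\theta(u\cdot p+b)$. This costs $\theta^2D/(2b_j^{(l-1)})$ in log prior probability. Reading the neuron through the remaining layers costs $c^2Wb_j^{(l-1)}/(2\Gamma_l\theta^2)$. The best $\theta$ gives a total of $|c|\sqrt{DW/\Gamma_l}$, which competes with a data term of order $N$.

The difficulty lies in excluding every other strategy. The posterior can select any event of prior probability $e^{-O(N)}$. For $j\ge2$, such events can add spikes of diverging size to the kernel matrix, and the next layer acts nonlinearly on them. Appendix B shows that these distortions nevertheless propagate linearly in the matrix order. Appendix C finds the sharp rate at which one neuron can gain correlation with the target. Appendix D combines the two results.

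## V. Generalization and the role of depth

Let $\psi_>$ be the part of $\psi$ of Hermite degree greater than $\nu$. The GP plateau, obtained at $\alpha=0$, is $E_0=\|\psi_>\|_2^2$.

**Corollary 1.** *Assume (5) and $E_0>0$.*

*(a) If $L\ge2$ or $j=1$, the limit (6) equals $E_0$ when $\lim N/N_c\le1$ and is strictly smaller otherwise, where*

$$N_c=\frac{\sigma_*^2}{\|\psi_>\|_*}\sqrt{\frac{DW}{\Gamma}}.$$

*The limit (6) tends to zero as $\alpha\to\infty$.*

*(b) If $L=1$ and $j\ge2$, the limit (6) equals $E_0$ for every $\alpha$.*

*Proof.* The function $r_\lambda$ is also the projection of $\psi_>$ onto $\mathcal C_\lambda$, and $0\in\mathcal C_\lambda$. Hence $E_0\ge\|r_\lambda\|_2^2+\|\psi_>-r_\lambda\|_2^2$, so the error equals $E_0$ exactly when $\|\psi_>\|_*\le\lambda$.

The projection inequality also gives $\|r_\lambda\|_2^2\le2\mathcal E$. Finite sums of ReLUs are dense in Gaussian $L^2$. Therefore $\|\psi_>\|_*>0$, and (7) tends to zero with $\lambda$. Finally, $\Gamma=0$ exactly when $L=1$ and $j\ge2$. ∎

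The experiments in [1] include a random quadratic and the absolute value of a linear function. Composing the two constructions gives a target with a closed-form curve.

**Corollary 2.** *Assume (5), $\Gamma>0$ and $g=|p_1|$. Then $N_c=2\sigma_*^2E_0^{-1}\sqrt{DW/\Gamma}$, and the error (6) is the limit of*

$$E_0\,\min\{1,(N_c/N)^2\}.$$

*Proof.* Let $\varphi$ be the Gaussian density. For $a\ge2$,

$$\mathbb E\,\mathrm{He}_a(Z)\phi(Z-b)=\mathrm{He}_{a-2}(b)\varphi(b).$$

For even $a$, this is, up to sign, the Fourier transform of a nonnegative function. Its modulus is therefore largest at $b=0$. Since $|z|=2\phi(z)-z$ is even, $\|\psi_>\|_*=\mathbb E[\psi_>\phi]=E_0/2$.

Suppose $\vartheta=2\lambda/E_0<1$. Then $\vartheta\psi_>\in\mathcal C_\lambda$, and every $r\in\mathcal C_\lambda$ satisfies

$$\mathbb E[(\psi-\vartheta\psi_>)(r-\vartheta\psi_>)]=2(1-\vartheta)(\mathbb E[r\phi]-\lambda)\le0.$$

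Thus $r_\lambda=\vartheta\psi_>$. ∎

Beyond the threshold, this error is proportional to $W/N^2$. In this regime a wider network generalizes worse.

## VI. Discussion and outlook

At infinite width, depth changes kernel coefficients. At the finite widths studied here, it also changes which targets can be learned. The renormalized noise of [1] survives in this regime and helps set the threshold. For given $j,k,\psi$, the curve depends on depth and prior variances only through $\sigma_*^2/\sqrt\Gamma$, which can be optimized without training.

The theorem concerns equilibrium and says nothing about mixing times. It requires $\sigma>0$ and random features of a single degree. We prove $L^1$ convergence of the predictor, which is why the squared error carries a cutoff.

The condition $\gamma>2j$ implies $N^3\ll W^2$, and the proof uses it to separate the layers. We expect a similar formula for $j<\gamma<2j$, but have not proved it. That range, features of mixed degrees, and convolutional networks are natural next steps.

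## Appendix A: Notation and renormalized kernels

The constants $C,c>0$ do not depend on $d$. The symbol $\ell$ denotes a fixed power of $\log d$. The symbol $\eta$ denotes a deterministic sequence tending to zero, which we may take to be at least $1/\log d$. All four may change from line to line. By (5),

$$N^2/W\le CD,\qquad D^2/N\le d^{-c}.\tag{A1}$$

Add independent test points $x_{N+1},\dots,x_{2N}$. We identify functions and kernels with their values on all $2N$ points, and extend training vectors by zero. Products of vectors are entrywise, $\circ$ is the entrywise matrix product, and $J$ is the all-ones matrix. Scalar functions act on matrices entrywise, while $F^{1/2}$ and $F^{-1}$ have their usual matrix meaning.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and product of $L^2(\mu)$. Also $\langle f,f'\rangle_N=N^{-1}\sum_{n\le N}f_nf'_n$. Let $\mathcal P_a=\bigoplus_{i\le a}\mathcal H_i$ and

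$$G_a(x\cdot x')=D_a^{-1}\sum_iY_{a,i}(x)Y_{a,i}(x'),\qquad G_a(1)=1.$$

We use the following standard tools.

- Gaussian concentration and isoperimetry, Rademacher contraction, and the VC inequality [20].
- The Gaussian Poincaré inequality $\|X-\mathbb EX\|_{L^q}\le C\sqrt q\,\|\nabla X\|_{L^q}$ [20].
- Hypercontractivity, $\|Q\|_{L^q}\le C_aq^{a/2}\|Q\|_{L^2}$ for polynomials of degree $a$, on the sphere and in Gaussian space [21].
- The Schur product theorem, in the following form: if $\pm X\preceq X'$ and $\pm Y\preceq Y'$, then $\pm X\circ Y\preceq X'\circ Y'$.

We also use a form of Bernstein's inequality. Suppose $Y$ has subexponential norm at most $b$ and variance at most $V$, with $b^2\le d^CV$. With probability at least $1-2e^{-u}$, an average of $W$ independent copies differs from $\mathbb EY$ by at most

$$C\big(\sqrt{Vu/W}+bu\log d/W\big).\tag{A2}$$

Indeed, splitting at $|Y-\mathbb EY|=Cb\log d$ gives $\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le C\theta^2V$ for $|\theta|\le c/(b\log d)$.

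**The dataset.** The following properties hold with probability tending to one. We assume them from now on.

- **(D1)** For each fixed $a$, $|G_a(x_n\cdot x_{n'})|\le\ell d^{-a/2}$ whenever $n\ne n'$. This follows from hypercontractivity.
- **(D2)** Uniformly on $\mathcal P_k$, $\|Q\|_N=(1+o(1))\|Q\|$, and likewise on the test points. This is the matrix Chernoff bound [22]. Hence $\|G_a\|_{\rm op}\le CN/d^a$ for $a\le k$. Since $2j\le k$, also $\|QQ'\|_N\le C\|Q\|\|Q'\|$ on $\mathcal P_j$.
- **(D3)** For each fixed $a>k$, $\|G_a-I\|_{\rm op}\to0$. This is the Gegenbauer matrix bound of [5], which applies to at most $d^{a-c}$ independent points.
- **(D4)** For every nonzero $Q\in\mathcal P_j$ and every $\vartheta>0$, the fraction of training points with $|Q|\le\vartheta\|Q\|$ is at most $C\vartheta^c+d^{-c}$.

For (D4), extend the harmonic components of $Q$ homogeneously and evaluate them at $z/\sqrt d$, with $z$ standard Gaussian. The resulting polynomial $\tilde Q$ differs from $Q(z/|z|)$ by $O(d^{-1/2}\|Q\|)$ in $L^2$. Now apply the bound $\Pr(|\tilde Q|\le\vartheta\|\tilde Q\|_{L^2})\le C\vartheta^{1/j}$ of [23], followed by the VC inequality.

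Over the choice of $p$, the vectors $p(x_n)$ are standard Gaussian with correlations $G_j(x_n\cdot x_{n'})$. By (D1), empirical averages of any fixed integrable function of $p$ converge in probability to its Gaussian mean.

**Renormalized kernels.** Let $\mathcal K$ be the set of power series with nonnegative summable coefficients. It contains $K_l$ and $\dot K_l$ and is closed under sums and products. Fix an integer $a_0>2\gamma+2$ and put $A(\tau)=\sum_{a=0}^{a_0}\tau^a$.

By (D1), the matrix of $\tau^a$ is $I+o(1)$ in operator norm, uniformly for $a\ge a_0$. This is the truncation introduced in [1]. For fixed $F\in\mathcal K$ and $l\ge1$, it gives

$$J\preceq A,\qquad I\preceq2A,\qquad F\preceq CA,\qquad A\circ A\preceq CA,\qquad A\preceq CK_l.\tag{A3}$$

Each remaining power $\tau^a$ is a convex combination of $G_0,\dots,G_a$ in which the weight of $G_a$ tends to one. By (D3),

$$F=\sum_{a\le k}F_aG_a+F^{>k}.\tag{A4}$$

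Here $F_a\ge0$ tends to the $a$-th Taylor coefficient of $F$. The matrix $F^{>k}$ is positive semidefinite with constant diagonal. Up to $o(1)$ in operator norm, it is $I$ times the sum of the Taylor coefficients beyond $k$. Moreover, $F^{>j}=F-\sum_{a\le j}F_aG_a$ has operator norm at most $CN/d^{j+1}$.

The truncation also applies to perturbed kernels.

**Lemma 1.** *Let $R\succeq cJ$ be a correlation matrix whose off-diagonal entries are within $d^{-c}$ of a fixed $\rho\in(0,1)$. There is a fixed even integer $a_1$ such that every $F$ that is smooth near $\rho$ and defined at $1$ satisfies*

$$\pm F(R)\preceq C\big(|F(1)|+\|F\|_{C^{a_1}}\big)\Phi(R).$$

*The norm is taken on a fixed neighborhood of $\rho$.*

*Proof.* Put $R'=R-\rho J$, so that $\pm R'\preceq CR$. Choose $a_1$ with $Nd^{-ca_1}\to0$. Since $J\preceq CR$, for $a\le a_1$ we have

$$\pm R'^{\circ a}\preceq CR^{\circ a_1}\preceq C\Phi(R).$$

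Also $R'^{\circ a_1}=(1-\rho)^{a_1}I+o(1)$, so $I\preceq C\Phi(R)$. Expand $F$ at $\rho$ to order $a_1-1$. The remainder, including its diagonal, has operator norm at most $C(|F(1)|+\|F\|_{C^{a_1}})$. ∎

## Appendix B: The kernel of a finite network

Put $\hat K_0=K_0$ and

$$\hat K_l=\sigma_b^2J+\frac{\sigma_w^2}W\sum_i\phi(h_i^l)\phi(h_i^l)^\top.$$

Given the earlier layers, the $h_i^l$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma=\hat K_{l-1}$. The conditional mean of $\hat K_l$ is

$$M(\Sigma)=\sigma_b^2J+\sigma_w^2(\omega\omega^\top)\circ\Phi(R),$$

where $\omega_n=\Sigma_{nn}^{1/2}$ and $R$ is the correlation matrix of $\Sigma$. We write $v=K_{l-1}(1)$ and $R_0=K_{l-1}/v$.

Call an event *overwhelming* if its prior probability is at least $1-Ce^{-N\log N}$. The events below are constructed one layer at a time, conditionally on the earlier ones.

Let $\mathcal W(\Sigma,\Sigma')$ be the 2-Wasserstein distance between centered Gaussians. It equals the minimum of $\|U-U'\|_F$ over factorizations $\Sigma=UU^\top$ and $\Sigma'=U'U'^\top$.

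**Lemma 2.** *Overwhelmingly, for every $l\le L$:*

*(a) the entries of $\hat K_l-K_l$ are at most $d^{-c}$ in modulus;*

*(b) $\mathcal W(\hat K_l,K_l)^2$ and $\mathcal W(M(\hat K_{l-1}),K_l)^2$ are at most $\ell D$;*

*(c) the vector $q=\operatorname{diag}(\hat K_l-K_l)$ satisfies $q^\top A^{-1}q\le d^{-c}$.*

*Proof.* (a) Apply Bernstein's inequality to each entry. The map $M$ is locally Lipschitz entrywise, so the errors from earlier layers stay small.

(b) Coupling gives $\mathcal W(M(\Sigma),K_l)\le\sigma_w\mathcal W(\Sigma,K_{l-1})$. For positive definite $X$ and $Y$, expansion in their two eigenbases gives

$$\mathcal W(X,Y)^2\le\|X^{1/2}-Y^{1/2}\|_F^2\le\operatorname{tr}[(X-Y)Y^{-1}(X-Y)].$$

Apply this to $\hat K_l+I/N$ and $M(\Sigma)+I/N$. Then

$$\mathbb E\,\mathcal W(\hat K_l,M(\Sigma))^2\le C+\frac CW\,\mathbb E\big[|\phi(h)|^2\,\phi(h)^\top(M(\Sigma)+I/N)^{-1}\phi(h)\big]\le C+\frac{\ell N^2}W.$$

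For the last step, split at $|\phi(h)|^2=N\log^2N$ and note that the quadratic form has mean $O(N)$. The distance is $C\sqrt{N/W}$-Lipschitz in the standard Gaussians that generate the layer. Concentration and (A1) prove (b).

(c) The diagonal of $M(\Sigma)$ is $\sigma_b^2+\sigma_w^2\operatorname{diag}\Sigma/2$, so it suffices to control the sampling error. Let $s^\top As=1$ and $Y=s\cdot\phi(h)^2$. The subexponential norm of $Y$ is at most $C\sqrt N$.

By (b), both $\Sigma$ and $M(\Sigma)$ are at most $CA+\ell DI$. Their diagonals are bounded, so the Poincaré inequality gives

$$\operatorname{Var}Y\le Cs^\top(\Sigma\circ M(\Sigma))s\le\ell D.$$

With $u=2N\log N$, (A2) bounds the sampling error by $\ell D/\sqrt N$. A $1/2$-net of $5^{2N}$ vectors $s$ completes the proof. ∎

By (A3), the norm $(q^\top A^{-1}q)^{1/2}$ is submultiplicative up to a constant. Expanding $(1+q/v)^{\pm1/2}$ in power series and using (c), we obtain

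$$J-\eta A\preceq\Omega\preceq J+\eta A\tag{B1}$$

when $\Omega$ is $\omega\omega^\top/v$ or its entrywise inverse. Both matrices are positive semidefinite.

**Lemma 3.** *Overwhelmingly, $\hat K_l\succeq(1-\eta_l)K_l$ for deterministic $\eta_l\to0$, even if any $d$ neurons are omitted from $\hat K_l$. On the same event, for $l\ge2$ and $0\preceq S\preceq CI$,*

$$\hat K_{l-1}\succeq(1-\eta)(K_{l-1}+S)\quad\text{implies}\quad\hat K_l\succeq(1-\eta)(K_l+\dot K_l(0)S).$$

*Proof.* We first bound $M(\Sigma)$. For $l=1$ it equals $K_1$. For $l\ge2$, the hypothesis, (A3) and (B1) give $R\succeq(1-\eta)(R_0+S/v)$. Put $\rho=K_{l-1}(0)/v$, so that $R_0\succeq\rho J$. Then

$$R^{\circ a}\succeq(1-\eta)^a\big(R_0^{\circ a}+a\rho^{a-1}S/v\big).$$

Sum this against the coefficients of $\Phi$, and use

$$\Phi(R_0)-\Phi((1-\eta)R_0)\preceq\eta R_0\circ\Phi'(R_0)\preceq C\eta A.$$

A second use of (B1) gives $M(\Sigma)\succeq(1-\eta)(K_l+\dot K_l(0)S)$. By induction the case $S=0$ is always available, so $R$ satisfies the hypotheses of Lemma 1.

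It remains to show that $\hat K_l\succeq(1-\eta)M(\Sigma)$. Let $Y=s\cdot\phi(h)$ be normalized so that $\mathbb EY^2=1$. Its Hermite components beyond degree $a$ have second moment $(s\omega)^\top\Phi_{>a}(R)(s\omega)$, where $\Phi_{>a}$ is the tail of the Taylor series. By Lemma 1, this tends to zero as $a\to\infty$, uniformly in $s$ and $d$. The remaining components have fourth moment at most $9^a$. Hence $\mathbb E\min(Y^2,T)\to1$ uniformly as $T\to\infty$.

The sets $\{h:|s\cdot\phi(h)|>u\}$ have VC dimension $O(N)$. Overwhelmingly, their empirical and true probabilities differ by at most $C\sqrt{N\log N/W}$. Integrate over the level and take $T=\log d$. Omitting $d$ neurons changes the truncated average by at most $Td/W=o(1)$. ∎

Define the excess kernels $P_l=\hat K_l-(1-\eta_l)K_l\succeq0$, with $P_0=0$. Let $\|\cdot\|_{\rm sg}$ denote the sub-Gaussian norm, and define

$$\Lambda(s)=\max_{l\le L}\big\|\,|A^{1/2}(s\,\phi(h^0))|\,\big\|_{\rm sg},\qquad h^0\sim\mathcal N(0,K_{l-1}).$$

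Since $|A^{1/2}z|\le C\sum_n|z_n|$ for every vector $z$, we have $\Lambda(s)\le C\sum_n|s_n|$.

**Lemma 4.** *Overwhelmingly, for every $l\le L$ and every $s$,*

$$M(\hat K_{l-1})\preceq K_l+\dot K_l\circ P_{l-1}+\eta(A+A\circ P_{l-1}),\tag{B2}$$

$$s^\top(A\circ P_l)s\le\eta\,s^\top As+\frac{\ell D}N\Lambda(s)^2.\tag{B3}$$

*Proof.* For $l=1$, (B2) is trivial. For $l\ge2$, assume (B3) for $P=P_{l-1}$ and put $B=A+A\circ P$. Note that $P\preceq A\circ P$.

*Products of excess kernels.* Lemma 2(b) gives $P\preceq\eta A+V$ with $V\succeq0$ and $\operatorname{tr}V\le\ell D$. Thus $P^{1/2}$ is the block matrix $[\sqrt\eta A^{1/2},V^{1/2}]$ times a contraction. Write $P^{1/2}=U_1+U_2$ accordingly and put $S=U_2U_2^\top$. Then

$$\operatorname{tr}S\le\ell D,\qquad P\preceq2\eta A+2S,\qquad S\preceq2\eta A+2P.$$

Apply (B3) to $su$ for each column $u$ of $U_2$, and sum. Since $\Lambda(su)\le C|s||u|$,

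$$S\circ P\preceq\eta A\circ S+\frac{\ell D^2}NI\preceq\eta B.$$

Therefore $P\circ P\preceq\eta B$. It follows that $A\circ B$, $P\circ B$ and $B\circ B$ are all at most $CB$.

*Proof of (B2).* The matrix $\Theta=R-R_0$ has zero diagonal and entries at most $d^{-c}$. By (B1), $\pm(v\Theta-P)\preceq\eta B$. Hence $\pm\Theta^{\circ a}\preceq\eta B$ for each fixed $a\ge2$. For a sufficiently large fixed $a_2$, Taylor's theorem gives

$$\Phi(R)=\Phi(R_0)+\Phi'(R_0)\circ\Theta+\sum_{a=2}^{a_2}T_a\circ\Theta^{\circ a}+o(1)$$

in operator norm. Here $T_a$ equals $\Phi^{(a)}(R_0)/a!$ off the diagonal and zero on it. Lemma 1 gives $\pm T_a\preceq CA$, so the sum is at most $\eta B$. Multiplying entrywise by $\omega\omega^\top$ and using (B1) proves (B2).

*Proof of (B3).* By Lemma 2(b), we can couple $h\sim\mathcal N(0,\Sigma)$ with $h^0\sim\mathcal N(0,K_{l-1})$ so that

$$\big\|\,|h-h^0|\,\big\|_{\rm sg}^2\le\ell D.\tag{B4}$$

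Then $Y=|A^{1/2}(s\phi(h))|^2$ has subexponential norm at most $b=C\Lambda(s)^2+\ell D|s|^2$. Truncation at $Cb\log d$ bounds its variance by $\ell b\,s^\top(A\circ M(\Sigma))s$. By (A2), except with probability $2e^{-2N\log N}$,

$$s^\top(A\circ\hat K_l)s\le(1+\eta)s^\top(A\circ M(\Sigma))s+\frac{\ell D}N\big(\Lambda(s)^2+D|s|^2\big).$$

The right side is the square of a norm. An $\eta$-net of its unit sphere has at most $(3/\eta)^{2N}$ points. So the inequality holds overwhelmingly for all $s$, at the cost of a factor $(1-\eta)^{-2}$.

Now insert (B2) and subtract $(1-\eta_l)s^\top(A\circ K_l)s$. The induction hypothesis and (A1) give (B3). ∎

Let $\mathcal G$ be the intersection of the events in Lemmas 2–4.

## Appendix C: The gain available to one neuron

Fix a smooth, compactly supported $r$ that is orthogonal to polynomials of degree at most $\nu$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_k$ on the training set. Put

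$$\tilde r=(I-\Pi)r(p),\qquad t=\tilde r/\sigma_*^2.$$

The vector $t$ is orthogonal to $\mathcal P_k$. Hence (A4) gives, with errors in Euclidean norm,

$$t^\top At\le CN,\qquad K_Lt=(\sigma_*^2-\sigma^2)t+o(\sqrt N).\tag{C1}$$

**Lemma 5.** *The following hold over the choice of $p$.*

*(a) With probability tending to one, $\|\tilde r-r(p)\|_N\le d^{-c}$.*

*(b) For a fixed $f$ with $\|f\|_N\le1$ and $q\ge2$, put $\epsilon_q=d^{-1/5}+\sqrt{q/D}$. Then*

$$\Big\|\sup_{u\in\mathcal H_j,\ \|u\|=1}|\langle r(p),uf\rangle_N|\Big\|_{L^q}\le C\epsilon_q,\qquad \big\|\langle\tilde r,f\rangle_N\big\|_{L^q}\le C\epsilon_q\sqrt{q/D}.$$

*(c) With probability tending to one, every $Q\in\mathcal P_j$ satisfies*

$$|\langle\tilde r,\phi(Q)\rangle_N|\le\|r\|_*\,|\langle Q,p\rangle|+\eta\|Q\|,$$

*where $\langle Q,p\rangle=(\langle Q,p_i\rangle)_{i\le m}$.*

*Proof.* (a) Hermite expansion gives $|\mathbb E\,r(p(x))r(p(x'))|\le C|G_j(x\cdot x')|^{\nu+1}$. By (D2), $\Pi\preceq CN^{-1}\sum_{a\le k}D_aG_a$ on the training set. Thus (D1) gives

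$$\mathbb E\|\Pi r(p)\|_N^2\le Cd^k/N+\ell d^{(k-j(\nu+1))/2}\le d^{-c}.$$

(b) Call the supremum $X$. Then $X^2=\sum_i\langle r(p)f,Y_{j,i}\rangle_N^2$. Using only that $r$ has no Hermite components of degree 0 or 1, (D1) gives

$$\mathbb EX^2\le\frac{CD}{N^2}\sum_{n,n'}|f_nf_{n'}|\,|G_j(x_n\cdot x_{n'})|^3\le\frac{CD}N+\frac{\ell}{\sqrt D}.$$

By (D2), $X$ is $CD^{-1/2}$-Lipschitz in the Gaussian coefficients of $p$. This proves the first bound.

Since $\nu\ge2$, the same bound holds for each partial derivative of $r$. The variable $\langle r(p),(I-\Pi)f\rangle_N$ has mean zero. Its gradient is bounded by $D^{-1/2}$ times the sum of the corresponding suprema for these derivatives. The Poincaré inequality gives the second bound.

(c) Fix $a\le j$ and $0<e<a+j$. Let $T:\mathcal H_a\to\mathcal H_e$ multiply by $p_i$ and then project. Hölder's inequality and hypercontractivity give

$$\mathbb E\|T\|_F^2=D_aD_e\iint G_aG_eG_j\,d\mu\,d\mu\le Cd^{(a+e-j)/2}.$$

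By rotation invariance, $\mathbb ET^\top T$ and $\mathbb ETT^\top$ are scalar matrices. Both therefore have norm $O(d^{-1/2})$. For a Gaussian matrix series, $\mathbb E\|T\|_{\rm op}^2$ is at most $C\log(D_a+D_e)$ times the larger of these norms [22]. So $\|T\|_{\rm op}\to0$ in probability.

Let $\mu_a=a(a+d-2)$ be the Laplace eigenvalue of $\mathcal H_a$. For $Q\in\mathcal H_a$, the function $\nabla p_i\cdot\nabla Q$ is obtained from $p_iQ$ by multiplying its degree-$e$ component by $(\mu_j+\mu_a-\mu_e)/2$. This factor is always $O(d)$, and it is $O(1)$ for $e=a+j$. Consequently, in probability,

$$\sup_{Q\in\mathcal P_j,\ \|Q\|=1}\big\|\mu_j^{-1}\nabla p_i\cdot\nabla Q-\langle p_i,Q\rangle\big\|\to0,\qquad\langle p_i,p_{i'}\rangle\to\delta_{ii'}.$$

Take any sequence of $p$ with these properties and any unit polynomials $Q\in\mathcal P_j$. Along a subsequence, $\langle Q,p\rangle\to u$ and the law of $(p,Q-u\cdot p)$ under $\mu$ converges. Apply the identity

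$$\int p_iF\,d\mu=\mu_j^{-1}\int\nabla p_i\cdot\nabla F\,d\mu$$

to $F=\exp(\mathrm i\xi\cdot p+\mathrm i\xi'(Q-u\cdot p))$. The limiting characteristic function $\chi$ satisfies $\partial_{\xi_i}\chi=-\xi_i\chi$. The limit is therefore $(Z,U)$, with $Z$ standard Gaussian and independent of $U$.

Conditioning on $U$ gives $|\mathbb E\,r(Z)\phi(u\cdot Z+U)|\le|u|\,\|r\|_*$. Bounded second moments justify the passage to the limit. This proves (c) for $\langle r(p),\phi(Q)\rangle$. Contraction bounds the expected uniform sampling error by $C\sqrt{D/N}$, and (a) lets us replace $r(p)$ by $\tilde r$. ∎

**Lemma 6.** *Fix $l\le L$ and $F\in\mathcal K$ with*

$$\sigma_w^2\alpha^2F(0)\,b_j^{(l-1)}\|r\|_*^2<\sigma_*^4.\tag{C2}$$

*With probability tending to one over $p$, every $\Sigma$ with $\mathcal W(\Sigma,K_{l-1})^2\le\ell D$ satisfies*

$$\mathbb E\big[e^{\frac12t^\top(F\circ\hat K_l)t}\,\big|\,\hat K_{l-1}=\Sigma\big]\le e^{\frac12(1+\eta)t^\top(F\circ M(\Sigma))t+1}.$$

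*Proof.* Put $X=|F^{1/2}(t\phi(h))|$, with $h\sim\mathcal N(0,\Sigma)$. Call a random variable *negligible* if its sub-Gaussian norm is at most $d^{-c}N/\sqrt D$.

*Step 1: Reduction to polynomials.* We have $\|F^{1/2}\operatorname{diag}t\|_F\le C\sqrt N$. By (B4) and (A1), replacing $h$ by $h^0$ therefore changes $X$ negligibly.

Let $c_a$ be the coefficients of $K_{l-1}$ in (A4). Write $h^0=H_\xi+h^>$, where

$$H_\xi=\sum_{a\le j}\sqrt{c_a/D_a}\sum_i\xi_{a,i}Y_{a,i},$$

$\xi$ is standard Gaussian, and $h^>$ is independent with covariance $K_{l-1}^{>j}$. This covariance has norm at most $CN/d^{j+1}$. By the Poincaré inequality and concentration, replacing $\phi(h^0)$ by its conditional mean given $\xi$ is also negligible.

The entries of $h^>$ have equal variance. So the conditional mean is $\mathbb E_z\phi(H_\xi+z)$, for a scalar Gaussian $z$ of bounded variance. For $Q\in\mathcal P_j$, (A4) gives

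$$|F^{1/2}(t\phi(Q))|\le\frac N{\sigma_*^2}\sum_{a\le j}\sqrt{\frac{F_a}{D_a}}\sup_{u\in\mathcal H_a,\ \|u\|=1}|\langle\tilde r,u\phi(Q)\rangle_N|+\frac{CN\max_n|Q(x_n)|}{d^{(j+1)/2}}.\tag{C3}$$

The last term is negligible for $Q=H_\xi+z$.

*Step 2: Shifting a typical neuron.* Fix $\xi$ such that $\|H_\xi\|\le C$ and the degree-$j$ component of $H_\xi$ has squared norm at least $c_j/2$. For large $C$, such $\xi$ have Gaussian measure at least $0.9$.

For an arbitrary shift $\Delta$, let $\delta_b$ be the degree-$b$ component of $H_\Delta$. Write $\phi(H_{\xi+\Delta})=\sum_{b\le j}f_b$, where

$$f_0=\phi(H_\xi+\delta_0),\qquad f_b=\phi(H_\xi+\delta_{\le b})-\phi(H_\xi+\delta_{<b}).$$

By (D2), $\|uf_b\|_N\le Cd^{-b/2}(1+|\Delta|)$ for unit $u\in\mathcal H_a$. We claim that, with probability $1-o(1)$ over $p$,

$$D_a^{-1/2}|\langle\tilde r,uf_b\rangle_N|\le d^{-c}D^{-1/2}(1+|\Delta|)\tag{C4}$$

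for all $u$, all $\Delta$, and all $a,b\le j$ with $(a,b)\ne(0,j)$. There are three cases.

- If one of $a,b$ equals $j$ and the other is positive, Cauchy–Schwarz suffices.
- If $a,b<j$, use homogeneity of $\phi$. The vectors $uf_b/(1+|\Delta|)$ depend in a Lipschitz way on $O(d^{\max(a,b)})$ bounded parameters. Take a $d^{-2j}$-net and apply the second bound of Lemma 5(b), with $q=d^{\max(a,b)}\log^2d$. This gives (C4), because $\max(a,b)\le a+b$.
- If $(a,b)=(j,0)$, the vectors $f_0/(1+|\Delta|)$ have two parameters. Use a net, the first bound of Lemma 5(b), and Lemma 5(a).

*Step 3: The remaining term.* If $b_j^{(l-1)}=0$, then $l=1$, $c_j=0$ and $f_j=0$. Otherwise put $H=H_\xi+\delta_{<j}$ and $\vartheta=\|\delta_j\|/\|H\|$. Then $\|H\|\ge c$, and pointwise

$$|f_j-\mathbf 1_{H>0}\,\delta_j|\le|\delta_j|\,\mathbf 1_{|H|\le|\delta_j|}.$$

As $\Delta$ varies, $\mathbf 1_{H>0}$ takes at most $e^{Cd^{j-1}\log d}$ values on the training set. Lemma 5(a,b) therefore gives $|\langle\tilde r,\mathbf 1_{H>0}\delta_j\rangle_N|\le d^{-c}\|\delta_j\|$ uniformly.

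Split at the level $\sqrt\vartheta\|H\|$. By (D2) and (D4), the fraction of training points with $|H|\le|\delta_j|$ is at most $C\vartheta^c+d^{-c}$. Hölder's inequality now gives

$$|\langle\tilde r,f_j\rangle_N|\le(C\vartheta^c+d^{-c})\|\delta_j\|.\tag{C5}$$

We also have $\langle H,p\rangle=\langle H_\xi,p\rangle=o(1)$ with probability tending to one. Applying Lemma 5(c) to $H$ and to $H+\delta_j$ gives

$$|\langle\tilde r,f_j\rangle_N|\le(\|r\|_*+\eta)\|\delta_j\|+\eta\|H\|.$$

Use this when $\vartheta\ge\sqrt\eta$, and use (C5) otherwise. In all cases,

$$|\langle\tilde r,f_j\rangle_N|\le(\|r\|_*+\eta)\sqrt{c_j/D}\,|\Delta_j|,\tag{C6}$$

where $\Delta_j$ is the degree-$j$ block of $\Delta$. If $|\Delta_j|\le d^{1/4}$, then (C5) improves the factor $\|r\|_*+\eta$ to $d^{-c}$.

*Step 4: The exponential moment.* By Fubini's theorem, with probability tending to one over $p$, these bounds hold on a set of $\xi$ of measure at least $1/2$. Let $\varrho$ be the distance from a standard Gaussian vector to this set. Isoperimetry gives $\Pr(\varrho>u)\le e^{-u^2/2}$.

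The scalar $z$ only shifts $\xi_0$, by $z/\sqrt{c_0}$, so it affects only the bounds (C4). Combining (C3)–(C6),

$$X\le X_1+\frac N{\sqrt D}\bigg(\frac{\sqrt{F(0)b_j^{(l-1)}}\,\|r\|_*}{\sigma_*^2}+\eta\bigg)\varrho\,\mathbf 1_{\varrho\ge d^{1/4}},$$

with $X_1$ negligible.

For some $c>0$, the event $X>d^{-c}N/\sqrt D$ thus has probability at most $e^{-d^c}$. Outside this event use $e^x\le1+(1+\eta)x$. On it use $e^x\le1+xe^x$ and Hölder's inequality, which applies because (C2) is strict. We obtain

$$\mathbb Ee^{\sigma_w^2X^2/(2W)}\le1+(1+\eta)\frac{\sigma_w^2\,\mathbb EX^2}{2W}+\frac{N^2}{DW}e^{-d^{c}}.$$

Raising this to the power $W$ proves the lemma. ∎

We can now control the whole network. Suppose $\|r\|_*<\lambda$. Put $F^{(L)}=1$ and $F^{(l-1)}=F^{(l)}\dot K_l+\epsilon_0A$. For a small fixed $\epsilon_0>0$, the definitions of $\Gamma$ and $\lambda$ show that $F^{(l)}$ satisfies (C2) in layer $l$.

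On the events of Appendix B for the earlier layers, Lemma 6, (B2) and (C1) give

$$\mathbb E\big[e^{\frac12t^\top(F^{(l)}\circ P_l)t}\,\big|\,\text{earlier layers}\big]\le e^{\frac12t^\top(F^{(l-1)}\circ P_{l-1})t+o(N)}.$$

Iterating down to $P_0=0$ yields

$$\mathbb E_{\rm prior}\big[e^{\frac12t^\top P_Lt}\,\mathbf 1_{\mathcal G}\big]\le e^{o(N)}.\tag{C7}$$

## Appendix D: Proof of the theorem

### 1. Integrating out the last layer

Inverses and determinants in this appendix refer to training blocks. Put $\hat t=(\hat K_L+\sigma^2I)^{-1}y$. The hidden layers have posterior density $w/\mathcal Z$ with respect to the prior, where

$$w=\det(I+\hat K_L/\sigma^2)^{-1/2}e^{-y\cdot\hat t/2}\le1.$$

Given the hidden layers, the mean prediction is $\hat f=\hat K_L\hat t$.

On $\mathcal G$ we have $(1-\eta)K_L\preceq\hat K_L\preceq K_L+P_L$ and $\operatorname{tr}P_L=o(N)$. The low-degree part of (A4) has rank $O(d^k)=o(N/\log N)$. Hence

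$$\log\det(I+\hat K_L/\sigma^2)=N\log(\sigma_*^2/\sigma^2)+o(N).\tag{8}$$

Write $\mathcal F=\frac12\log(\sigma_*^2/\sigma^2)+\mathcal E/\sigma_*^2$.

### 2. Lower bound on the partition function

Fix a candidate $Q+\sum_ic_i\phi(u_i\cdot z+b_i)$ in (7), with all $c_i\ne0$. Let $e_0$ be its $L^2$ distance from $\psi$, and put $\phi_i=\phi(u_i\cdot p+b_i)$. If $\lambda=\infty$, the sum is empty and no neuron is shifted.

Otherwise choose $l$ with $\Gamma_l=\Gamma$, and put

$$\theta_i^2=|c_i|\,b_j^{(l-1)}\sqrt{W/(\Gamma D)}.$$

Consider the event that each selected neuron $h_i^l$ is within $\log N$ of $\theta_i(u_i\cdot p+b_i)$ at all $2N$ points.

A symmetric set shifted by $\Delta$ retains at least a fraction $e^{-|\Delta|^2/2}$ of its standard Gaussian measure. By Lemma 3 and (A4), the required shifts satisfy $|\Delta|^2\le(1+o(1))\theta_i^2D/b_j^{(l-1)}$. The intersection of this event with $\mathcal G$ therefore has probability at least

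$$\exp\Big(-\frac12\sqrt{DW/\Gamma}\sum_i|c_i|-o(N)\Big).$$

On this event, $\phi(h_i^l)/\sqrt W=\theta_i\phi_i/\sqrt W+o(1)$ in Euclidean norm, and these vectors have bounded norm. Lemma 3 then gives

$$\hat K_L\succeq(1-\eta)\Big(K_L+\sqrt{\Gamma/(DW)}\sum_i|c_i|\,\phi_i\phi_i^\top\Big).$$

For positive semidefinite $M_i$ and vectors $z_i$ in their ranges,

$$\Big(\sum_iz_i\Big)^\top\Big(\sum_iM_i\Big)^{-1}\Big(\sum_iz_i\Big)\le\sum_iz_i^\top M_i^+z_i.$$

Assign $c_i\phi_i$ to its rank-one term. Assign $Q(p)\in\mathcal P_k$ to the low-degree part of $K_L$, at cost $O(d^k)$. Assign the rest of $y$ to $K_L^{>k}+\sigma^2I$. This gives

$$y\cdot\hat t\le\frac{Ne_0^2}{\sigma_*^2}+\sqrt{DW/\Gamma}\sum_i|c_i|+o(N).$$

Combine this with (8) and take the infimum in (7). We obtain $\mathcal Z\ge e^{-N\mathcal F-o(N)}$. In particular, the complement of $\mathcal G$ has posterior probability at most $e^{-N}$.

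### 3. Upper bound and concentration

Fix $\varepsilon>0$. Choose $r$ as in Appendix C so that

$$\|r-r_\lambda\|_2\le\varepsilon,\qquad\|r\|_*<\lambda,\qquad\mathbb E[r\psi-r^2/2]\ge\mathcal E-\sigma_*^2\varepsilon^2.$$

To find such an $r$, shrink $r_\lambda$ slightly and approximate it. Smooth compactly supported functions remain dense under finitely many orthogonality constraints, and $\|\cdot\|_*\le\|\cdot\|_2$ on centered functions.

Put $V=(\hat t-t)^\top(\hat K_L+\sigma^2I)(\hat t-t)$. Completing the square and using (C1) and Lemma 5(a),

$$y\cdot\hat t=2t\cdot y-t^\top(\hat K_L+\sigma^2I)t+V\ge\frac{2N}{\sigma_*^2}\mathbb E[r\psi-r^2/2]-t^\top P_Lt+V-o(N).$$

Equations (C7) and (8) now give

$$\mathbb E_{\rm prior}\big[we^{V/2}\,\mathbf 1_{\mathcal G}\big]\le e^{-N\mathcal F+\varepsilon^2N+o(N)}.$$

Since $\varepsilon$ is arbitrary, this proves the formula for $\log\mathcal Z$. It also shows that, outside a set of posterior probability $e^{-cN}$, the event $\mathcal G$ holds and $V\le4\varepsilon^2N$.

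### 4. Predictions at new points

On that event, put $z=P_L\hat t+(1-\eta_L)K_L(\hat t-t)$ and $f^\circ=(\psi-r)(p)$. By (C1), $\hat f=z+o(\sqrt N)$ on the test set. On the training set $\hat f=y-\sigma^2\hat t$, so there $z=f^\circ+O(\varepsilon\sqrt N)$.

We have $\hat t^\top P_L\hat t\le|y|^2/\sigma^2\le CN$. Cauchy–Schwarz and (B3) therefore place $z$ in the set

$$\mathcal V=\big\{z:\ |s\cdot z|\le C\varepsilon\sqrt{N\,s^\top As}+\ell\sqrt D\,\Lambda(s)\ \text{ for all }s\big\},$$

where $C$ does not depend on $\varepsilon$.

This set has small Rademacher complexity, for every configuration of the points. To see this, let

$$U_h(s)=\sup_\Delta\frac{|A^{1/2}(s\,\phi(h+K_{l-1}^{1/2}\Delta))|}{1+|\Delta|},\qquad h\sim\mathcal N(0,K_{l-1}).$$

With probability at least $1/2$, $U_h(s)\le2\mathbb E_hU_h(s)$. Isoperimetry then gives $\Lambda(s)\le C\sum_l\mathbb E_hU_h(s)$.

Let $\zeta$ consist of independent signs on $N$ of the points and zeros elsewhere. By homogeneity, $U_h(\zeta)$ is at most the supremum of

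$$\sum_n\zeta_n(A^{1/2}u)_n\,\phi(\theta h+K_{l-1}^{1/2}\Delta)_n$$

over $|u|\le1$, $|\Delta|\le1$ and $\theta\in[0,1]$. Both factors are bounded by $C(1+\max_n|h_n|)$. Write their product as a difference of squares and apply contraction. This gives

$$\mathbb E_\zeta U_h(\zeta)\le C(1+\max_n|h_n|)(\sqrt N+|h|).$$

Hence $\mathbb E\Lambda(\zeta)\le\ell\sqrt N$. Since $\mathbb E\zeta^\top A\zeta\le CN$, we get $\mathbb E\sup_{z\in\mathcal V}\zeta\cdot z\le C\varepsilon N+o(N)$.

The definitions of $\mathcal V$ and $f^\circ$ treat training and test points symmetrically. Swap each pair $x_n,x_{N+n}$ at random and apply contraction. This yields

$$\mathbb E\Big[\sup_{z\in\mathcal V}\frac1N\sum_{n\le N}\big(|z_{N+n}-f^\circ_{N+n}|-|z_n-f_n^\circ|\big)\Big]_+\le C\varepsilon+o(1).\tag{9}$$

It remains to average over the posterior. At every $x$, $|\hat f(x)|^2\le CN\hat K_L(x,x)$. The scalar recursion for the diagonal gives the prior tail bound

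$$\Pr(\hat K_L(x,x)>u)\le Le^{-cWu^{1/L}}\qquad(u\ge C).$$

The posterior density is at most $e^{CN}$ and $W/N\to\infty$. So the posterior mean of $\hat K_L(x,x)$ is bounded uniformly in $x$. Hence $|g^*|\le C\sqrt N$, and the exceptional set of probability $e^{-cN}$ contributes $o(1)$ to $g^*$.

Let $d\to\infty$ and then $\varepsilon\to0$. By (9), the test average of $|g^*-(\psi-r_\lambda)(p)|$ tends to zero in probability. Given $p$ and the training set, this average has mean

$$I_d=\int|g^*-(\psi-r_\lambda)(p)|\,d\mu$$

and variance at most $CI_d/\sqrt N+o(1)$. Thus $I_d\to0$ in probability.

Finally, $\min(z^2,T)$ is bounded and Lipschitz, so $\mathrm{DAEE}_T\to\mathbb E\min\{r_\lambda(Z)^2,T\}$. Letting $T\to\infty$ gives (6). ∎
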